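# The limits of sequence-independent lifting bounds for the conic quadratic knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the facets obtained by lifting a minimal cover of a linear 0–1 knapsack, each coefficient varies by at most one. For submodular knapsacks, Atamtürk and Narayanan gave bounds on the coefficients that hold for every lifting sequence. We ask how good such a bound can be if it must be computable in polynomial time.

For a conic quadratic knapsack with polynomially bounded data, a minimal cover of size $s$ and any fixed $\varepsilon>0$, we show that it is $\mathcal{NP}$-hard to tell whether a given coefficient is at least $(1-\varepsilon)\sqrt s$ in every lifted facet or is zero for some lifting sequence. The threshold is optimal within a factor of about two. We prove a sharp inequality between the largest and smallest values of a coefficient, which shows that a coefficient that can reach $2\sqrt s$ never vanishes. The construction also gives a universality result. Up to translation, the set of valid liftings of any integral inequality of any independence system is the set of valid liftings of a minimal cover of a conic quadratic knapsack. The cover may be exponentially large in general.

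*Keywords:* Conic integer programming; Submodular knapsacks; Cover inequalities; Lifting; Hardness of approximation

## 1. Introduction

Let $N$ be a set of $n$ items with means $a_i\ge 0$, deviations $d_i\ge0$ and variances $c_i=d_i^2$. We write $v(T)=\sum_{i\in T}v_i$, denote the characteristic vector of $T$ by $\chi_T$, and omit the braces around singletons. The *conic quadratic knapsack set* with capacity $b$ is

$$X=\{\chi_T : T\subseteq N,\ f(T)\le b\},\qquad f(T)=a(T)+\sqrt{c(T)}. \tag{1}$$

A set $T$ is *feasible* if $f(T)\le b$. We assume that all singletons are feasible. A *minimal cover* is an infeasible set $S$ whose proper subsets are feasible. Put $s=|S|\ge2$ and $J=N\setminus S$. We study valid inequalities

$$x(S)+\sum_{j\in J}\alpha_jx_j\le s-1, \tag{2}$$

and call (2) a *lifted facet* if it defines a facet of $\operatorname{conv}(X)$.

In *sequential lifting*, the variables of $J$ are initially fixed at zero. They are released one at a time, and each receives the largest valid coefficient. Every sequence yields a lifted facet with nonnegative integer coefficients. For $k\in J$, let $\underline\alpha_k$ and $\overline\alpha_k$ be the smallest and largest values of $\alpha_k$ over all sequences. These are the best possible sequence-independent bounds on $\alpha_k$.

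*Motivation.* The set (1) models a chance constraint with independent normal weights. It is the main example of the submodular knapsack set of Atamtürk and Narayanan [1], whose Proposition 7 gives sequence-independent upper and lower bounds on $\alpha_k$. Their upper bound is computable in polynomial time. Their lower bound uses the numbers $\mu_h=\max\{f(T):T\subseteq S,\ |T|=h\}$, which they show to be $\mathcal{NP}$-hard to compute.

That hardness result concerns one particular formula. It also disappears for polynomially bounded integer data, where dynamic programming gives $\mu_h$. It therefore leaves open whether some other efficient bound is always close to $\underline\alpha_k$. For linear knapsacks there is such a bound: Balas and Zemel [2,3] confine $\alpha_k$ to an explicit interval of length one.

*Results.* We show that nothing comparable is possible for (1), unless $\mathcal P=\mathcal{NP}$.

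1. **Hardness.** Fix $\varepsilon>0$. Even for polynomially bounded integer data, it is $\mathcal{NP}$-hard to distinguish $\underline\alpha_k=0$ from $\underline\alpha_k\ge(1-\varepsilon)\sqrt s$. It is also $\mathcal{NP}$-hard to approximate $\underline\alpha_k$ with additive error $s^{1-\varepsilon}$, although $0\le\underline\alpha_k<s$ (Proposition 3 and Corollary 2). Both statements also hold for the smallest coefficient over all lifted facets.

2. **A matching bound.** Every lifted facet of (1) satisfies
$$\alpha_k\ \ge\ \Big\lfloor\big(\sqrt{s-1}-\sqrt{s-\overline\alpha_k}\,\big)^2\Big\rfloor .$$
This bound is computable in polynomial time and is attained for all values of $s$ and $\overline\alpha_k$ (Proposition 1). It is positive whenever $\overline\alpha_k\ge2\sqrt s$, so the order $\sqrt s$ in the first result is optimal.

3. **Universality.** Take any system of inequalities with 0–1 coefficients and nonnegative integer right-hand sides that includes an upper bound on each variable. Its solution set is a translate of the set of valid liftings of a minimal cover of some set (1). The cover has polynomial size if the rows have bounded support and the right-hand sides are polynomially bounded (Proposition 2).

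The algorithms of [1] allow any increasing concave function in place of the square root. When this function is part of the input, the gap in the first result widens to zero versus $s^{1-\varepsilon}$ (Proposition 4).

*Relevant literature.* For linear knapsacks, Zemel [4] lifts a minimal cover in a given sequence in $O(ns)$ time. The correspondence between lifted facets and vertices of an auxiliary polyhedron is in [5]. Earlier hardness results for linear knapsacks concern recognizing lifted inequalities with fractional coefficients [6], separating over all covers [7], and lifting when some variables are initially fixed at one [8]. Here the cover is given, no variable is fixed at one, and each individual sequence can be evaluated in polynomial time.

Work on conic and submodular knapsacks since [1] includes separation and extension under generalized upper bounds [9], lifting procedures for probabilistic covers [10], lifting with decision diagrams [11], and further polyhedral results with generalized upper bounds [12]. We know of no earlier result on the complexity of $\underline\alpha_k$ itself. Our reduction uses the standard device of encoding a graph by integers with distinct pairwise sums. The integers are a variant of those of Erdős and Turán [13].

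*Outline.* Section 2 proves the bound, shows how to build a cover with a prescribed lifting function, and derives universality. Section 3 proves the hardness results.

## 2. Polyhedral analysis

### 2.1. The lifting polyhedron

For feasible $T\subseteq J$, let

$$\varphi(T)=s-1-\max\{|U|:U\subseteq S,\ f(U\cup T)\le b\}.$$

Inequality (2) is valid exactly when $\alpha$ belongs to the *lifting polyhedron*

$$\Lambda=\{\alpha\in\mathbb R^J:\ \alpha(T)\le\varphi(T)\text{ for all feasible }T\subseteq J\}.$$

It is a lifted facet exactly when $\alpha$ is a vertex of $\Lambda$ [5]. Indeed, the points $\chi_{S\setminus i}$, $i\in S$, are tight and span $\mathbb R^S$. Hence the tight points of $X$ span $\mathbb R^N$ if and only if their restrictions to $J$ span $\mathbb R^J$.

If the variables in $I\subseteq J$ have been lifted and $j$ is next, then

$$\alpha_j=\min\{\varphi(T\cup j)-\alpha(T):\ T\subseteq I,\ T\cup j\text{ feasible}\}. \tag{3}$$

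In particular, $\overline\alpha_k=\varphi(k)$, and this number bounds $\alpha_k$ on all of $\Lambda$.

Proposition 8 of [1] computes $\min\{a(U)+g(c(U)):U\subseteq S,\ |U|=h\}$ for all $h$ in $O(s^3)$ operations, for any increasing concave $g$. Taking $g(z)=\sqrt{c_k+z}$ gives $\overline\alpha_k$. So the best upper bound is easy to compute, and only the lower bound is at issue.

### 2.2. The range of a lifting coefficient

**Proposition 1.** *Let $S$ be a minimal cover of (1), let $k\in J$, and put $h=\overline\alpha_k$. Every lifted facet satisfies*

$$\Big\lfloor\big(\sqrt{s-1}-\sqrt{s-h}\,\big)^2\Big\rfloor\ \le\ \alpha_k\ \le\ h. \tag{4}$$

*For all integers $s\ge2$ and $0\le h\le s-1$, there is an instance in which both bounds are attained by lifting sequences.*

**Proof.** Since $\alpha$ is a vertex of $\Lambda$, some feasible set $W\ni k$ satisfies (2) with equality. As $W\setminus k$ is feasible, $\alpha_k\ge0$. Let $\tau=\lfloor\alpha_k\rfloor+1$. It suffices to prove $\tau>(\sqrt{s-1}-\sqrt{s-h})^2$.

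The right-hand side is less than $1$ if $h=0$, and at most $h-1$ otherwise. We may therefore assume that $D:=h-1-\tau\ge0$. Because $s-1=D+\tau+(s-h)$, the claim is then equivalent to

$$D<2\sqrt{\tau(s-h)}. \tag{5}$$

Let $S_0=S\cap W$. The set $S_0\cup k$ is feasible, so $|S\setminus W|\ge h+1$. Delete one item from $S\setminus W$ and call the remaining set $Q$. Put $q=|Q|$ and $p=q-h+1$. Then $1\le p\le s-h$ and $q=p+\tau+D$. We use three facts.

- The sets $W$ and $S_0\cup Q$ are feasible, the latter by minimality of $S$.
- If $P\subseteq Q$ and $|P|=\tau$, then $(W\setminus k)\cup P$ violates (2) and is infeasible.
- If $P\subseteq Q$ and $|P|=p$, then $|S_0\cup P|=s-h$, so $S_0\cup P\cup k$ is infeasible.

Let $\bar a$ and $\bar c$ be the averages of $a_i$ and $c_i$ over $Q$. Let $w=c(W\setminus k)$ and $w_0=c(S_0)\le w$, and write

$$\sigma=\sqrt{w+c_k},\quad \delta=\sigma-\sqrt{w+\tau\bar c},\quad \rho=\sqrt{w_0+p\bar c+c_k},\quad \rho_0=\sqrt{w_0+q\bar c}.$$

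Compare the value of $f$ on $W$ with its value on $(W\setminus k)\cup P$. Likewise, compare $S_0\cup Q$ and $W$ with $S_0\cup P\cup k$. Averaging over $P$ and using concavity of the square root gives, respectively,

$$a_k+\delta<\tau\bar a,\qquad q\bar a+\rho_0<a_k+p\bar a+\rho,\qquad \sigma<p\bar a+\rho. \tag{6}$$

The sum of the first two inequalities is

$$D\bar a+\delta<\rho-\rho_0. \tag{7}$$

*Case 1: $c_k\le\tau\bar c$.* Since $w\ge w_0$, we have $\delta\ge\sqrt{w_0+c_k}-\sqrt{w_0+\tau\bar c}$. By (7),

$$\rho_0-\sqrt{w_0+\tau\bar c}\ <\ \rho-\sqrt{w_0+c_k}\ \le\ \sqrt{w_0+p\bar c}-\sqrt{w_0}.$$

Thus $\sqrt{w_0}+\rho_0<\sqrt{w_0+\tau\bar c}+\sqrt{w_0+p\bar c}$, which forces $\bar c>0$. Squaring and using $\tau+p\le q$, we get

$$D\bar c+2\rho_0\sqrt{w_0}\ <\ 2\sqrt{w_0\rho_0^2+\tau p\,\bar c^{\,2}}\ \le\ 2\rho_0\sqrt{w_0}+2\bar c\sqrt{\tau p}.$$

This proves (5).

*Case 2: $c_k>\tau\bar c$.* Now $0<\delta<\tau\bar a$ by (6), so $\bar a>0$. The last inequality of (6) gives

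$$\rho^2-\rho_0^2\ \le\ c_k-\tau\bar c\ =\ 2\sigma\delta-\delta^2\ <\ 2(p\bar a+\rho)\delta-\delta^2.$$

Hence $(\rho-\delta)^2-\rho_0^2<2p\bar a\delta<2\tau p\,\bar a^2$. By (7), the left-hand side is at least $D^2\bar a^2$. So $D^2<2\tau p$, and (5) holds again.

For sharpness, give each item of $S$ mean $0$ and variance $1$.

If $h=0$, take $\sqrt{s-1}<b<\sqrt s$ and add one sufficiently small item $k$.

If $h\ge1$, take $b=\sqrt{s-1}$. Add two items $j,k$ of variance zero, with $a_j=\sqrt{s-h}-\eta$ and $a_k=b-a_j$, where $\eta>0$ is small. Then $\overline\alpha_k=h$. Lifting $j$ first gives $\alpha_j=s-1-\lfloor a_k^2\rfloor$. Since $\{j,k\}$ is feasible, this sequence gives $\alpha_k\le\lfloor a_k^2\rfloor$, which is the lower bound in (4) for small $\eta$. □

The lower bound in (4) is at least $\lfloor (h-1)^2/(4s)\rfloor$, and it is positive if $h\ge2\sqrt{s-1}$.

**Example 1.** Consider the constraint

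$$1.1x_{11}+1.9x_{12}+\sqrt{x_1+\dots+x_{10}}\le3$$

and the cover $S=\{1,\dots,10\}$. The two lifting sequences give

$$x(S)+6x_{11}+3x_{12}\le9\qquad\text{and}\qquad x(S)+x_{11}+8x_{12}\le9.$$

For $k=11$, (4) reads $1\le\alpha_{11}\le6$.

### 2.3. Covers with a prescribed lifting function

In the remaining constructions, all items outside $S$ have variance zero. Then $\varphi(T)=\Phi(a(T))$, where

$$\Phi(z)=s-1-\max\{|U|:U\subseteq S,\ f(U)+z\le b\},\qquad 0\le z\le b,$$

is the *lifting function*. It is nondecreasing and at most $s-1$.

Suppose that the items of $S$ have equal variances, and remove them in order of decreasing mean. Successive removals free less and less capacity through the means, but more and more through the square root. By balancing these two effects, we can make $\Phi$ interpolate any points that lie close enough to a line.

**Lemma 1.** *Let $s\ge2$ and $\omega\ge\sqrt s/2$ be integers. Let $0=z_0<\dots<z_r$ and $0=y_0<\dots<y_r\le s-1$ be integers, with $r\ge1$, and put $\sigma_l=(z_l-z_{l-1})/(y_l-y_{l-1})$. Suppose that*

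$$\sigma_{l+1}-\sigma_l\le\frac{y_{l+1}-y_{l-1}}{16s}\quad(1\le l<r),\qquad \sigma_r\ge\frac{\omega}{\sqrt{s-y_{r-1}}}. \tag{8}$$

*Then there are a capacity $b$ and a minimal cover of $s$ items, each of deviation $\omega$, such that:*

1. $z_r+\omega\sqrt{s-y_r}-\tfrac14\le b\le z_r+\omega\sqrt{s-y_r}$;
2. $\Phi(z_l)=y_l$ *for all $l$;*
3. *if $\sigma_l=1$, then $\Phi(z)-z\ge y_l-z_l$ for all integers $z\in[z_{l-1},z_l]$.*

*The means and $b$ are multiples of $1/(8s)$. They can be computed in time polynomial in $s$ and the length of the input.*

**Proof.** Let $\Gamma(y)=\omega(\sqrt s-\sqrt{s-y})$. On $[0,s)$ we have $\Gamma'\ge1/4$ and $\Gamma''\ge1/(8s)$. The slope of the chord of $\Gamma$ over $[y_{l-1},y_l]$ is

$$\gamma_l=\frac{\omega}{\sqrt{s-y_{l-1}}+\sqrt{s-y_l}}.$$

The bound on $\Gamma''$ gives $\gamma_{l+1}-\gamma_l\ge(y_{l+1}-y_{l-1})/(16s)$.

Let $S=\{1,\dots,s\}$. Put $a_i^*=\sigma_l-\gamma_l$ for $y_{l-1}<i\le y_l$, and $a_i^*=0$ for $i>y_r$. By (8), these numbers are nonincreasing and nonnegative. The function

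$$R^*(y)=\sum_{i\le y}a^*_i+\Gamma(y),\qquad y=0,\dots,s,$$

satisfies $R^*(y_l)=z_l$ and $R^*(s)=z_r+\omega\sqrt{s-y_r}$. It is convex on each interval $[y_{l-1},y_l]$.

Round $a_i^*$ down to a multiple $a_i$ of $1/(8s)$, and define $R$ from the $a_i$ in the same way. Then $R^*-\frac18<R\le R^*$, and every increment of $R$ is at least $1/4$. The $a_i$ are still nonincreasing, so

$$\min\{f(U):U\subseteq S,\ |U|=s-y\}=f(S)-R(y).$$

Let $b$ be the largest multiple of $1/8$ strictly below $f(S)=R(s)$, and put $\lambda=f(S)-b\in(0,\frac18]$. Removing any item from $S$ lowers $f$ by at least $\Gamma(1)\ge1/4$. Hence $S$ is a minimal cover, and statement 1 holds. Moreover,

$$\Phi(z)=\max\{y:R(y)<z+\lambda\}.$$

Statement 2 follows from $R(y_l)\le z_l$ and $R(y_l+1)>z_l+\frac18$. If $\sigma_l=1$, convexity gives $R(y)\le R^*(y)\le y+z_l-y_l$ on $[y_{l-1},y_l]$, which proves statement 3. □

Multiplying all means, all deviations and $b$ by $8s$ makes the data integral, provided that the items outside $S$ have integer means. This scaling does not change $X$.

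### 2.4. Universality

Let $J=\{1,\dots,K\}$ with $K\ge2$. Let $\mathcal H$ be a family of nonempty subsets of $J$ that contains all singletons, and let $\psi:\mathcal H\to\{0,\dots,H\}$ with $H\ge1$. Define

$$P(\psi)=\{\beta\in\mathbb R^J:\beta(T)\le\psi(T)\text{ for all }T\in\mathcal H\}.$$

Given an order of $J$, the *greedy vector* is obtained by setting each $\beta_j$ in turn to the largest value allowed by the constraints that involve only $j$ and earlier elements.

Every lifting problem for an integral inequality of an independence system has this form, assuming as before that singletons are feasible. The family $\mathcal H$ consists of the nonempty feasible sets of new variables. The number $\psi(T)$ is the smallest slack of the original inequality when the variables in $T$ are set to one.

**Proposition 2.** *There are a conic quadratic knapsack on $S\cup J$ with minimal cover $S$, and a vector $\alpha^0\in\mathbb Z^J$, such that*

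$$\Lambda=\alpha^0+P(\psi).$$

*Each lifting sequence gives $\alpha^0$ plus the greedy vector for the same order. One can take $s=O(KH4^K)$. If all sets in $\mathcal H$ have at most $q$ elements, one can take $s\le HK^{O(q^2)}$, and for fixed $q$ the construction takes time polynomial in $K$ and $H$. The means, deviations and capacity are integers of size $O(s^2)$.*

**Proof.** We choose positive integers $m_j$, $j\in J$, such that each $T\in\mathcal H$ is the only subset of $J$ with sum $m(T)$. The choice $m_j=2^{j-1}$ always works.

For sets of size at most $q$, we may instead take $m_j=\sum_{e=0}^qj^eZ^e$ with $Z=K^{q+1}+1$. The base-$Z$ digits of $m(T)$ are then $|T|$ and the first $q$ power sums of $T$. By Newton's identities, these determine $T$ when $|T|\le q$.

Let $M=m(J)$. Define $\tilde\psi$ on $\{0,\dots,M\}$ by $\tilde\psi(0)=0$, by $\tilde\psi(m(T))=\psi(T)$ for $T\in\mathcal H$, and by $\tilde\psi=KH$ elsewhere. Put

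$$L=256KHM,\qquad s=4ML,\qquad\omega=\lceil\sqrt s/2\rceil,$$

and take $(z_l,y_l)=(Ll,\ Ll+\tilde\psi(l))$ for $l=0,\dots,M$.

We have $y_l-y_{l-1}\ge L/2$ and $|\sigma_l-1|\le2KH/L=1/(128M)$. Therefore

$$\sigma_{l+1}-\sigma_l\le\frac1{64M}=\frac L{16s}\le\frac{y_{l+1}-y_{l-1}}{16s}.$$

Also $y_{M-1}\le s/4$ and $s\ge1024$, so $\omega/\sqrt{s-y_{M-1}}<2/3<\sigma_M$. Thus Lemma 1 applies.

Give item $j\in J$ mean $Lm_j$ and variance zero, and put $\alpha_j^0=Lm_j$. Every subset of $J$ is feasible, because $ML\le b$. In terms of $\beta=\alpha-\alpha^0$, the constraints of $\Lambda$ are

$$\beta(T)\le\tilde\psi(m(T)),\qquad T\subseteq J.$$

For $T\in\mathcal H$, these are the constraints of $P(\psi)$. For any other nonempty $T$, the right-hand side is $KH$, so the constraint follows from the singleton constraints of the elements of $T$. This proves the description of $\Lambda$. The claim about sequences follows from (3), and the size bounds follow from $s=1024KHM^2$. □

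**Corollary 1.** *Let a minimal cover of a conic quadratic knapsack with polynomially bounded integer data be given. It is $\mathcal{NP}$-hard to find a lifting sequence that maximizes $\alpha(J)$, and $\#\mathcal P$-hard to count the distinct sequentially lifted inequalities.*

**Proof.** Let $\mathcal H$ consist of the vertices and edges of a graph, and let $\psi\equiv1$. The greedy vectors are the characteristic vectors of the maximal stable sets. Finding a largest one is $\mathcal{NP}$-hard [14]. Counting them is the same as counting minimal vertex covers, which is $\#\mathcal P$-hard [15]. □

## 3. Complexity

In Proposition 2, the variation of a coefficient is small compared with its offset $\alpha^0_j$. To make a coefficient drop to zero, we also use the part of $\Phi$ near $b$. Very few cover items remain there, so the square root is steep and $\Phi$ is flat. A small item then receives a small coefficient if some tight set nearly fills the knapsack. We arrange that such a set can exist only if a given graph has a large stable set.

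### 3.1. Bounding a coefficient from below

**Proposition 3.** *Fix rationals $\frac12\le\gamma<1$ and $0<\varepsilon<1$. Given a graph and an integer $\kappa$, one can construct in polynomial time a conic quadratic knapsack, a minimal cover $S$ with $s\ge n/2$, and an item $k\notin S$ with the following properties. The numbers $a_i,d_i,b$ are integers at most $16n^2$, and $t:=\overline\alpha_k\ge(1-\varepsilon)s^\gamma$. Moreover:*

1. *if the graph has no stable set of size $\kappa$, then $\alpha_k=t$ in every lifted facet;*
2. *if it has one, then some lifting sequence gives $\alpha_k<s^{2\gamma-1}$.*

**Proof.** Let the graph be $(V,E)$ with $V=\{1,\dots,K\}$, and assume $\kappa\le K$. We may add isolated vertices and raise $\kappa$ by their number. So we may assume that $\kappa\ge K/2$ and that $K$ exceeds any constant depending on $\gamma$ and $\varepsilon$. Terms $o(1)$ refer to $K\to\infty$.

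*Encoding the graph.* Put

$$C=3K^3,\qquad B=(\kappa+3)C,\qquad M=(\kappa+1)B-1.$$

Give vertex $v$ the label $m_v=B+v+2Kv^2\in(B,B+C]$. For $v\ne w$, the sum $m_v+m_w$ determines $v+w$ and $v^2+w^2$, and hence the pair $\{v,w\}$. We call it an *edge sum* if $vw\in E$.

Let $F$ be a set of *fillers*, one with each label in $\{2C+1,\dots,B-1\}$. The labels have three properties.

- (L1) A set $T\subseteq V\cup F$ contains at most $\lfloor m(T)/B\rfloor$ vertices. This is at most $\kappa$ if $m(T)\le M$.
- (L2) If $m(T)$ is an edge sum and $T$ contains two vertices, then $T$ is that edge. Indeed, any third element would raise $m(T)$ above $2B+2C$.
- (L3) For each set $U$ of $\kappa$ vertices, some filler $j$ has $m(U\cup j)=M$. Indeed, $3C-1\le M-m(U)\le B-1$.

*Parameters.* Put $L=M^{\lceil3/(1-\gamma)\rceil}$ and

$$t=\big\lfloor(1-\tfrac\varepsilon2)(ML)^\gamma\big\rfloor,\qquad \omega=\big\lfloor\sqrt{(M-3B)L}\big\rfloor,$$

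$$u=\big\lfloor (t+1)^2/\omega^2\big\rfloor,\qquad s=ML+\kappa t+u+1.$$

All these numbers are polynomially bounded in $K$. Since $(ML)^{1-\gamma}\ge M^3$, we have $t\le L/M^2$. As $128\kappa\le M$, this gives

$$128\,\kappa tM\le L. \tag{9}$$

Since $\kappa\to\infty$, we have $\omega^2=(1-o(1))ML$. It follows that $u\le t$, that $ML\le s\le(M+1)L$, and that $\omega\ge\sqrt s/2$. For large $K$, therefore,

$$t\ge(1-\varepsilon)s^\gamma,\qquad u\le\big((1-\tfrac\varepsilon2)^2+o(1)\big)s^{2\gamma-1}<s^{2\gamma-1}. \tag{10}$$

*The cover.* For integers $0\le i<3B$, let $\psi(i)=t$ if $i$ is an edge sum, and $\psi(i)=t\lfloor i/B\rfloor$ otherwise. We apply Lemma 1 to the points $(z,y)$ given by

$$\big(Li,\ Li+\psi(i)\big),\quad\big(Li+t,\ Li+t+\psi(i)\big)\qquad(0\le i<3B),$$

followed by $(3BL,\ 3BL+\kappa t)$ and $(ML,\ ML+\kappa t)$.

The segments between consecutive points alternate between two kinds. Those of the first kind, which include the last segment, have $\sigma_l=1$. Those of the second kind have $z$-length $L-t$ and $y$-length within $\kappa t$ of $L-t$. By (9), a segment of the second kind has $y$-length at least $L/2$, and so $|\sigma_l-1|\le2\kappa t/L$. Using (9) and $s\le2ML$, we obtain

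$$\sigma_{l+1}-\sigma_l\le\frac{2\kappa t}L\le\frac1{64M}\le\frac{L/2}{16s}\le\frac{y_{l+1}-y_{l-1}}{16s}.$$

Furthermore, $s-y_{r-1}>(M-3B)L\ge\omega^2$ and $\sigma_r=1$. Thus (8) holds. The resulting cover satisfies

$$\begin{aligned}
\Phi(z)-z&=\psi(i)&&\text{for }z\in\{Li,\ Li+t\},\ 0\le i<3B,\\
\Phi(z)-z&\ge\kappa t&&\text{for integers }z\in[3BL,\ ML].
\end{aligned} \tag{11}$$

We have $s-y_r=u+1$ and $t+1<\omega\sqrt{u+1}\le t+1+\omega<L$. Statement 1 of Lemma 1 gives

$$ML+t\le b<(M+1)L. \tag{12}$$

Since $\Phi(ML)\le\Phi(ML+t)\le s-1$, we also have

$$\Phi(ML+t)=ML+\kappa t+u'\quad\text{for some }0\le u'\le u. \tag{13}$$

*The other items.* Let $J=V\cup F\cup k$. All items in $J$ have variance zero. Item $j\in V\cup F$ has mean $Lm_j$, and item $k$ has mean $t$. Then $\overline\alpha_k=\Phi(t)=t$ and $|J|\le s$. All singletons are feasible and $b\le2s$, so scaling by $8s$ gives integer data at most $16n^2$. We continue with the unscaled data.

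By (12), for $T\subseteq V\cup F$, each of $T$ and $T\cup k$ is feasible exactly when $m(T)\le M$.

*The lifting polyhedron.* Write $\beta_j=\alpha_j-a_j$ for $j\in J$. By (11), the constraints of $\Lambda$ include

$$\beta_v\le t\ \ (v\in V),\qquad\beta_v+\beta_w\le t\ \ (vw\in E),\qquad\beta_j\le0\ \ (j\in F\cup k). \tag{14}$$

By (13), they also include

$$\beta(T)+\beta_k\le(\kappa-1)t+u'\qquad(T\subseteq V\cup F,\ m(T)=M). \tag{15}$$

We claim that all remaining constraints follow from (14). Let $\beta$ satisfy (14), and let $T\subseteq V\cup F$.

- If $m(T)<3B$, then (L1) and (L2) give $\beta(T)\le\psi(m(T))$.
- If $3B\le m(T)\le M$, then (L1) gives $\beta(T)\le\kappa t$.

By (11) and $\beta_k\le0$, the constraint for $T$ holds whenever $m(T)\le M$, and the constraint for $T\cup k$ holds whenever $m(T)<M$. This proves the claim.

*Proof of statement 1.* Suppose that there is no stable set of size $\kappa$. A set $T$ with $m(T)=M$ then contains either at most $\kappa-1$ vertices, or exactly $\kappa$ vertices, two of which are adjacent. In both cases (14) implies $\beta(T)\le(\kappa-1)t$. So (15) is redundant, and (14) describes $\Lambda$. The only constraint on $\beta_k$ is $\beta_k\le0$. Hence every vertex of $\Lambda$ has $\beta_k=0$, that is, $\alpha_k=t$.

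*Proof of statement 2.* Let $U$ be a stable set of size $\kappa$, and let $j$ be the filler given by (L3). Lift the items of $U$ first, then $j$, and then $k$.

The vector $t\chi_U$ satisfies (14), and therefore satisfies every constraint that does not involve $k$. It meets the singleton constraints on $U\cup j$ with equality. By induction along the sequence, (3) gives $\beta_v=t$ for $v\in U$ and $\beta_j=0$. Thus $\alpha(U\cup j)=ML+\kappa t$. By (13) and (10),

$$\alpha_k\le\Phi(ML+t)-\alpha(U\cup j)=u'<s^{2\gamma-1}.\qquad\square$$

**Corollary 2.** *Consider conic quadratic knapsacks whose data $a_i,d_i,b$ are integers at most $16n^2$, given with a minimal cover $S$ and an item $k\notin S$. Deciding whether $\underline\alpha_k=0$ is $\mathcal{NP}$-complete.*

*Moreover, fix $0<\varepsilon<1$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm computes a lower bound $\ell\le\underline\alpha_k$ with either of the following guarantees:*

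1. *$\ell>0$ whenever $\alpha_k\ge(1-\varepsilon)\sqrt s$ in all lifted facets;*
2. *$\ell\ge t-s^{1-\varepsilon}$ whenever $\alpha_k$ has the same value $t$ in all lifted facets.*

**Proof.** For such data, (3) can be evaluated in polynomial time by dynamic programming over the possible pairs of total mean and total variance. A lifting sequence is therefore a certificate for $\underline\alpha_k=0$.

The stable set problem is $\mathcal{NP}$-complete [14]. For $\gamma=1/2$, statement 2 of Proposition 3 gives $\alpha_k<1$, and hence $\alpha_k=0$. This proves $\mathcal{NP}$-hardness and excludes the first guarantee.

For the second guarantee, take $\gamma>1-\varepsilon$. For large $s$ we have $(1-\varepsilon)s^\gamma-s^{1-\varepsilon}>s^{2\gamma-1}$, so $\ell$ would distinguish the two cases of Proposition 3. □

**Remark 1.** Propositions 1 and 3 agree up to a constant factor for every fixed rational $\gamma\in[\frac12,1)$. Suppose that a coefficient equals $t\approx s^\gamma$ in every lifted facet. Then (4) certifies in polynomial time that it is at least $\lfloor(t-1)^2/(4s)\rfloor$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time bound can always certify $(1+\varepsilon)t^2/s$.

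### 3.2. General concave functions

Section 3 of [1] treats $f(T)=a(T)+g(c(T))$ for any increasing concave $g$. The definitions and formulas of Section 2.1 apply unchanged. Proposition 1, however, is specific to the square root, and the hardness becomes stronger without it.

**Proposition 4.** *Fix $0<\varepsilon<1$. Consider $f(T)=a(T)+g(c(T))$ with $g(z)=\sqrt z+\min\{\theta_1z,\theta_2\}$, where the positive rationals $\theta_1,\theta_2$ are part of the input. Given a minimal cover and an item $k$ outside it, it is $\mathcal{NP}$-hard to tell whether $\alpha_k\ge s^{1-\varepsilon}$ in every lifted facet or $\alpha_k=0$ for some lifting sequence.*

**Proof.** Follow the construction of Proposition 3 with $\gamma>1-\varepsilon$, but set $u=0$. The verification of (8) is unchanged. Lemma 1 gives a cover that satisfies (11), with $ML\le b\le ML+\omega$.

Now take $g(z)=\sqrt z+t\min\{z/\omega^2,1\}$ and raise the capacity to $b+t$. The value of $f$ rises by $t$ on every set that meets $S$, and is unchanged on subsets of $J$. Hence $S$ remains a minimal cover, and $\Phi$ is unchanged on $[0,b]$.

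The new capacity satisfies (12), and (13) holds with $u'=0$. The rest of the proof of Proposition 3 uses the cover only through (11)–(13). It gives $\alpha_k=t\ge s^{1-\varepsilon}$ in all lifted facets when there is no stable set of size $\kappa$, and $\alpha_k=0$ for some sequence otherwise. □

**Remark 2.** Two gaps remain in the conic quadratic case. First, assuming $\mathcal P\ne\mathcal{NP}$, the threshold above which a coefficient can always be certified positive in polynomial time lies between $(1-\varepsilon)\sqrt s$ and $2\sqrt s$. We have not determined the constant. Second, Corollary 2 excludes additive error $s^{1-\varepsilon}$, but does not exclude additive error $\varepsilon s$.
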